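\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{question}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wid}{\operatorname{width}}

\title{\bf Memory for Latent MDPs:\\ Approximation Guarantees and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent Markov decision process (LMDP), one of $M$ MDPs is drawn for an episode of length $H$ and kept hidden from the agent. Kwon, Efroni, Caramanis and Mannor observed that some memoryless policy always earns a $1/M$ fraction of the optimal value. We ask what fraction can be guaranteed with $N$ memory states. We first show that, for fixed $M$, controllers with $o(\sqrt H)$ states guarantee only $1/M+o(1)$, and controllers with $o(H^{k/2})$ states only $O(\frac kM\log\frac{2M}{k})$. We then show that $O(H^{(k-1)/2})$ states guarantee nearly $k/M$. Finally, we determine the worst-case relative loss for all $H\ge2$ and $N$: it is $\min\{1,HN^{-2/(M-1)}\}$, up to factors polynomial in $M$. The lower bounds rest on a discrete form of Krylov's estimate, which limits the number of directions in which a finite memory can accumulate weak evidence.
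\end{abstract}

\section{Introduction}

An agent that cannot see the whole state of its environment has to remember what it has observed. Latent MDPs are among the simplest models in which this need arises. The agent faces one of $M$ MDPs with common states and actions. It sees the state at every step, but never the index of the MDP, which is called the context.

Kwon, Efroni, Caramanis and Mannor \cite{kwon21} measure regret in this model against an approximate planning oracle, and they offer two such oracles. Their Example~1 discretizes the belief over contexts, and is nearly optimal on a grid of size $(H/\epsilon)^{O(M)}$. Their Example~2 uses no memory, and guarantees a $1/M$ fraction of the optimal value. This paper is about the range between the two.

There are reasons to expect that little memory is needed. The context never changes, it can be written in $\log_2M$ bits, and the posterior has total variance at most one over an episode of any length. If the MDPs are deterministic, $M$ memory states are enough for exact optimality. The difficulty in general is that evidence may arrive in many small pieces, which have to be added up before they are of any use.

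\paragraph{Main Results.} We study the following question, which to our knowledge has not been considered for LMDPs:
\begin{center}
\emph{What fraction of the optimal value can be guaranteed with $N$ memory states?}
\end{center}
Roughly, each context after the first costs a factor of $\sqrt H$ in the number of states. In the summary below, bounds on $N$ are for fixed $M$. The theorems are non-asymptotic.
\begin{itemize}
\item With $o(\sqrt H)$ states, the guarantee is $1/M+o(1)$, as it is without memory. With $o(H^{k/2})$ states, it is $O(\frac kM\log\frac{2M}k)$, and also at most $1-\Omega((1-k/M)^4)$ (Section~\ref{sec:limits}).

\item With $O((H/\epsilon)^{(k-1)/2})$ states, the guarantee is at least $(1-\epsilon)k/M$. Thus the first improvement over $1/M$ occurs at $\Theta(H^{1/2})$ states, and near-optimality occurs at $\Theta(H^{(M-1)/2})$ states (Section~\ref{sec:upper}). Between these two thresholds, our bounds on the guarantee differ by a factor $O(\log(2M/k))$.

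\item For every $H\ge2$ and $N$, the worst-case relative loss is $\min\{1,HN^{-2/(M-1)}\}$ up to a polynomial in $M$. In other words, the error of quantizing the belief is paid at every step, although the context is static and the total information is bounded (Section~\ref{sec:near}).
\end{itemize}

\subsection{Related Work}

\paragraph{Previous Work on LMDPs} Most work following \cite{kwon21} concerns sample complexity, with separation between the contexts \cite{chen24} or without it \cite{kwon24}. The complexity of planning is studied in \cite{steimle21,chen24} and, under the name multiple-environment MDPs, in \cite{raskin14,chatterjee25,bordais26}. For almost-sure objectives, exponentially many memory states are necessary and sufficient \cite{vegt23,chatterjee25}. There the memory records which contexts are still possible. In our hard instances no signal ever rules out a context.

\paragraph{Testing with Finite Memory} The closest results come from this subject, which goes back to Hellman and Cover \cite{hellman70}. In the coin problem \cite{brody10}, a program with time-dependent updates reads $n$ flips and must find the direction of a small bias. Braverman, Garg and Woodruff \cite{bgw20} proved that $\Omega(\log n)$ bits are needed at bias of order $n^{-1/2}$, and gave direct-sum versions for several coins. Braverman, Garg and Zamir \cite{bgz21} showed that polynomially many states become necessary when the bias falls polynomially below $n^{-1/3}$. Finding one biased coordinate among many is the hide-and-seek problem of Shamir \cite{shamir14}, and we use its signal distribution. Bounds of this kind fix the number of bits up to a constant factor. Locating our thresholds requires the exact constant, in every dimension.

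\paragraph{Finite Controllers for POMDPs} Our positive result combines two classical tools: the alpha-vector recursion \cite{smallwood73,pineau06}, and the approximation of convex bodies due to Dudley \cite{dudley74} and Bronshteyn and Ivanov \cite{bronshteyn75}. The main contribution is that this construction has the right size. Kutay, Eryilmaz and Shroff \cite{kutay26} give lower bounds for finite-memory control of general POMDPs, in terms of the uncertainty about the optimal action that a memory leaves.

\paragraph{Maximum Principles} Krylov's estimate bounds the time that a non-degenerate diffusion can spend in a set of small volume \cite[Chapter~2]{krylov80}. Lemma~\ref{lem:krylov} is a version for finite Markov chains. Its proof follows the contact-set method of Aleksandrov, Bakelman and Pucci; see \cite{tso85} for the parabolic case and \cite{kuo98} for difference operators. We prove the version we need from scratch. We are not aware of an earlier use of this method for memory lower bounds.

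\section{Preliminaries}

\subsection{Problem Setup: Controllers for Latent MDPs}

We use the model of \cite{kwon21}. An LMDP consists of $M\ge2$ MDPs $(\mathcal S,\mathcal A,T_m,R_m,\nu_m)$ with finite state and action sets and binary rewards, mixing weights $w_m$, and a horizon $H\ge2$. For an observation $o=(s',r)$, let $\PP_m(o|s,a)=T_m(s'|s,a)R_m(r|s,a)$. Let $V_m^\pi$ be the expected total reward of a policy $\pi$ in context $m$. We write $V^\pi=\sum_mw_mV_m^\pi$, and $V^*$ for its maximum over history-dependent policies. The model is known throughout.

\begin{definition}[$N$-State Controller]
An $N$-state controller keeps a memory $y_t\in[N]$. The initial memory $y_1$ is a function of $s_1$. The action $a_t$ is a function of $(t,y_t,s_t)$, and $y_{t+1}$ is a function of $(t,y_t,s_t,a_t,r_t,s_{t+1})$.
\end{definition}

The clock and the current state are free, so $N=1$ gives the time-dependent memoryless policies. Randomization does not increase the best value, because the random bits can be fixed in advance. We study the guarantee
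\[
\rho(M,H,N)=\inf_{\text{LMDPs}}\ \max_{N\text{-state }\pi}\ \frac{V^\pi}{V^*},
\]
where the infimum is over all LMDPs with $M$ contexts, horizon $H$ and $V^*>0$. This is the best multiplicative constant $\rho_1$ available to a planning oracle in the sense of \cite{kwon21} that returns $N$-state controllers and has no additive error.

\begin{example}[\cite{kwon21}]
Playing an optimal policy of the MDP with the largest $w_m\max_\pi V_m^\pi$ shows that $\rho(M,H,1)\ge1/M$.
\end{example}

\begin{example}
If all $\nu_m,T_m,R_m$ are deterministic, then $N\le M$ states earn at least $(N/M)V^*$. Indeed, take the $N$ contexts that contribute most to the value of a deterministic optimal policy. They produce at most $N$ histories of each length, and the controller can store which one has occurred.
\end{example}

\subsection{Signal Games}
\label{sec:games}

All our hard instances have one form. The context $m$ is uniform. The agent sees $n=\lfloor H/2\rfloor\ge H/3$ independent signals $X_1,\dots,X_n$ from a law that depends on $m$. It then takes one action $a$ and receives a Bernoulli reward with mean $u_m(a)$. We call this a \emph{signal game} with payoff vectors $u(a)\in[0,1]^M$.

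A signal game is an LMDP. Its initial state is $(1,X_1)$. The state $(t,x)$ leads to a blank state $t$, and the blank state $t<n$ leads to $(t+1,X_{t+1})$. The blank state $n$ pays the reward and leads to a sink. If $Y_t$ denotes the memory of a controller at the blank state $t$, then
\[
Y_0\text{ is constant},\qquad Y_t=F_t(Y_{t-1},X_t)\in[N]
\]
for some maps $F_t$, and the final action is a function of $Y_n$. Since $V^*\le1$, we have $1-V^\pi/V^*\ge V^*-V^\pi$.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_F$ is the Frobenius norm. We write $\one$ for the all-ones vector, $\Pi$ for the orthogonal projection onto $\one^\perp$, and $\circ$ for the coordinatewise product. Logarithms are natural. The letters $c,C$, with or without subscripts, denote positive absolute constants.

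\section{Main Results}

We begin with the limits of small controllers and the estimate behind them. We then give the positive result, and finish with the exact rate near optimality.

\subsection{Fundamental Limits of Small Controllers}
\label{sec:limits}

\begin{theorem}[Lower Bound on Memory]
\label{thm:lower}
There are constants $c_0,C_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\epsilon\in(0,1]$ and $N\le\big((\epsilon/M)^{C_0}H\big)^{1/2}$, then $\rho(M,H,N)\le(1+\epsilon)/M$.
\item[(ii)] If $k\in[M]$ and $N\le(M^{-C_0}H)^{k/2}$, then
\[
\rho(M,H,N)\le\min\left\{128\,\frac kM\log\frac{2M}k,\ \ 1-c_0\Big(1-\frac kM\Big)^4\right\}.
\]
\end{enumerate}
\end{theorem}

In the hard instances, a signal is a vector of $M$ independent signs, and context $m$ gives the $m$th sign a small mean $\beta$. For part (i), the agent has to name the context. It can do so with high probability by keeping all $M$ sums, but a small controller does hardly better than a blind guess. The proof is in Appendix~\ref{app:lower}.

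\subsection{The Key Step: Counting Wide Nodes}

Under a controller, the vector of values-to-go in the $M$ contexts is a function of the memory. The controller gains from a signal only by moving this vector in response to it. We show that a process with few possible values can rarely move in many directions at once.

Let $Y_0,\dots,Y_n$ be a finite Markov chain, not necessarily homogeneous, with $Y_0$ constant. Let $Z_t=z_t(Y_t)\in\R^d$ and $\bar Z_t=\E[Z_{t+1}|Y_t]$. We call $Z$ \emph{$B$-bounded} if
\[
\|Z_t\|\le B\ \text{ for all }t,\qquad \E\sum_{t<n}\|\bar Z_t-Z_t\|\le B.
\]
A \emph{node} is a pair $(t,y)$ with $0\le t<n$ and $\PP(Y_t=y)>0$. Its \emph{center} is $\E[Z_{t+1}|Y_t=y]$, and
\[
\wid(t,y)=\min_{\|v\|=1}\E\big[\,|\ip{v}{Z_{t+1}-\bar Z_t}|\ \big|\ Y_t=y\big].
\]

\begin{lemma}[Discrete Krylov Estimate]
\label{lem:krylov}
Let $Z$ be $B$-bounded, and mark some nodes of width at least $\delta>0$. Suppose the marked nodes are partitioned into $K$ clusters, where the nodes of a cluster have the same time and their centers are within $\delta/2$ of each other. Then the expected number $\mu$ of marked nodes visited satisfies
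\[
\mu^{d+1}\le2K\,(24B/\delta)^d.
\]
\end{lemma}

Taking each node as its own cluster and integrating over $\delta$ gives the following.

\begin{lemma}
\label{lem:width}
If $Z$ is $B$-bounded and there are at most $K$ nodes, then
\[
\E\sum_{t<n}\wid(t,Y_t)\le51\,dB\,K^{1/(d+2)}.
\]
\end{lemma}

Both proofs are in Appendix~\ref{app:krylov}. The exponent is that of a lattice walk with step $\delta$, stopped on leaving the unit ball or after $\delta^{-2}$ steps. For fixed $d$, this walk has about $\delta^{-(d+2)}$ nodes and total width about $1/\delta$.

We apply Lemma~\ref{lem:width} to random $k$-dimensional projections of the value vector. The result says that a controller with far fewer than $n^{k/2}$ states extracts at most $k-1$ dimensions' worth of evidence, whatever the payoffs are.

\begin{proposition}
\label{prop:rank}
Consider a signal game on $\{\pm1\}^M$ in which $x$ has probability $2^{-M}(1+\beta x_m)$ in context $m$, where $0<\beta<1$. Put $\tau=n\beta^2$. Let $U$ be the payoff vector of the action chosen by an $N$-state controller $\pi$. Then, for all $k\in[M]$ and $u_0\in[0,1]$,
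\[
MV^\pi\le\E\ip{\one}{U}+\sqrt{(k-1)\,\tau\,\E\|U-u_0\one\|^2}+3(k-1)\tau+\mathcal E,
\]
where the expectations are under unbiased signals and
\[
\mathcal E=816\,M^6(1+\tau)^{3/2}\big(N/n^{k/2}\big)^{1/(k+2)}.
\]
\end{proposition}

\begin{remark}[The Coin Problem]
Let a program with $N$ states read $n$ flips of a $p$-coin and accept with probability $h(p)$. Take $Z_t=\PP(\text{accept}\,|Y_t)$. A node whose successors have values $z_1,z_0$ has width $2p(1-p)|z_1-z_0|$, and $h'(p)$ is the expected sum of $z_1-z_0$ along the path. Lemma~\ref{lem:width} gives $|h'(p)|\le C(nN)^{1/3}$ for $p\in[\frac14,\frac34]$. Distinguishing $p=\frac12\pm\beta$ with constant advantage, for $\beta\le\frac14$, therefore requires $nN=\Omega(\beta^{-3})$. This recovers the lower bound at the threshold $n^{-1/3}$ of \cite{bgz21}.
\end{remark}

\subsection{When Is the Memory Large Enough?}
\label{sec:upper}

The positive result selects $k$ contexts and ignores the others. For each time and state it keeps $N$ alpha vectors, and the memory is the index of one of them.

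\begin{theorem}
\label{thm:upper}
For $2\le k\le M$ and all $H$ and $N$,
\[
\rho(M,H,N)\ge\frac kM\Big(1-9k^2HN^{-2/(k-1)}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. To compare it with Theorem~\ref{thm:lower}, fix $M$ and let $H\to\infty$ with $H^{(k-1)/2}\ll N\ll H^{k/2}$. The guarantee is then at least $k/M-o(1)$, and it is within a factor $O(\log(2M/k))$ of this. Uniformly in $M$, it is close to zero exactly when $k/M$ is, and close to one exactly when $k/M$ is. The first and last thresholds are determined with no logarithmic loss in $H$.

\begin{corollary}[Thresholds]
\label{cor:thresholds}
Fix $M$ and $\gamma\in(1/M,1)$, and let $N_\gamma$ be the least $N$ with $\rho(M,H,N)\ge\gamma$. As $H\to\infty$:
\begin{enumerate}
\item[(a)] if $\gamma<2/M$, then $N_\gamma=\Theta(H^{1/2})$;
\item[(b)] if $\gamma>1-c_0M^{-4}$, then $N_\gamma=\Theta(H^{(M-1)/2})$;
\item[(c)] in every case, $N_\gamma=O(H^{\gamma M/2})$ and $N_\gamma=\Omega(H^{c\gamma M/\log(2/\gamma)})$.
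\end{enumerate}
\end{corollary}

\subsection{Near-Optimal Control}
\label{sec:near}

Theorem~\ref{thm:upper} with $k=M$ adds up a quantization error of order $N^{-2/(M-1)}$ over $H$ steps. One might hope to save on this sum by using a fine grid near the current belief and a coarse one elsewhere, or by changing the grid over time. Our last result shows that no such scheme improves the worst-case rate.

\begin{theorem}
\label{thm:near}
For all $M\ge2$, $H\ge2$ and $N\ge1$,
\[
cM^{-8}\min\big\{1,HN^{-2/(M-1)}\big\}\ \le\ 1-\rho(M,H,N)\ \le\ 9M^2\min\big\{1,HN^{-2/(M-1)}\big\}.
\]
\end{theorem}

For fixed $M$ and small $\epsilon$, the memory needed for a $(1-\epsilon)$-approximation is thus $\Theta((H/\epsilon)^{(M-1)/2})$, jointly in $H$ and $\epsilon$.

The hard instance asks for a forecast of the context under a quadratic score. An accurate controller has to resolve each new signal finely, so its possible values must be dense near the places it visits. Lemma~\ref{lem:krylov} shows that there are many such places. The details are in Appendix~\ref{app:near}.

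The theorem also applies to point-based value iteration \cite{pineau06}. With $N$ alpha vectors for each time and state, the value it reports is the value of an $N$-state controller. Hence certifying a $(1-\epsilon)$-approximation takes $\Omega((H/\epsilon)^{(M-1)/2})$ vectors in the worst case, however the belief points are chosen.

\section{Conclusion and Future Work}

We have studied how the value guaranteed in an LMDP grows with the size of the controller. The memoryless guarantee $1/M$ is essentially the best possible below $\sqrt H$ states, and near-optimal control takes $(H/\epsilon)^{(M-1)/2}$ states. We have not determined the order of the guarantee in between.

\begin{question}
Let $2\le k\ll M$ and $H^{(k-1)/2}\ll N\ll H^{k/2}$. As $H\to\infty$, is $\rho(M,H,N)$ of order $\frac kM\log\frac Mk$?
\end{question}

A controller might gain the logarithm by dropping contexts that have become unlikely and reusing their share of the memory. We do not know how to do this when the actions affect the dynamics. It would also be useful to know the memory required under the separation assumption of \cite{kwon21}, since the separation in our instances tends to zero with $H$.

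\begin{appendices}

\section{Analysis of Wide Nodes}
\label{app:krylov}

\subsection{Proof of Lemma \ref{lem:krylov}}

We attach to each cluster a subset of $\R^d$. We show that these sets cover a large ball many times, and that each has small diameter. Assume $\mu>0$, put $\lambda=\mu/(6B)$, and let $\mathcal B=\{p\in\R^d:\|p\|\le\lambda\}$.

\paragraph{The covering.} Let $I(t,y)$ be the indicator that $(t,y)$ is marked. For $0\le t\le n$ and $y$ in the support of $Y_t$, define
\[
\ell_{t,y}(p)=\ip{p}{z_t(y)}+\E\Big[\sum_{i=t}^{n-1}\big(I(i,Y_i)-\lambda\|\bar Z_i-Z_i\|\big)\ \Big|\ Y_t=y\Big],\qquad g_t(p)=\max_y\ell_{t,y}(p).
\]
For $p\in\mathcal B$ we have $\ip{p}{Z_t-\bar Z_t}\le\lambda\|\bar Z_t-Z_t\|$. The Markov property then gives
\begin{equation}
\label{eq:step}
\ell_{t,y}(p)\le\E[\ell_{t+1,Y_{t+1}}(p)\,|\,Y_t=y]+I(t,y)\le g_{t+1}(p)+I(t,y).
\end{equation}
For a cluster $\Gamma$ at time $t$, let
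\[
D_\Gamma=\{p\in\mathcal B:\ \ell_{t,y}(p)>g_{t+1}(p)\text{ for some }(t,y)\in\Gamma\}.
\]
By \eqref{eq:step}, $g_t(p)-g_{t+1}(p)\le1$, and this difference is positive only if $p\in D_\Gamma$ for a cluster at time $t$. On the other hand, $g_0(p)\ge\mu-2\lambda B$ and $g_n(p)\le\lambda B$, so the differences sum to at least $\mu/2$. Every $p\in\mathcal B$ therefore belongs to at least $\mu/2$ of the sets $D_\Gamma$.

\paragraph{The diameter.} We claim that $D_\Gamma$ has diameter at most $4/\delta$. Suppose instead that $p,p'\in D_\Gamma$ and that $h=p'-p$ has $\|h\|>4/\delta$. Let $(t,y)$ and $(t,y')$ be nodes of $\Gamma$ witnessing the two memberships, with centers $\bar z$ and $\bar z'$. Write $g=g_{t+1}$.

Condition on $Y_t=y$ and put $\xi=g(p)-\ell_{t+1,Y_{t+1}}(p)\ge0$. By \eqref{eq:step}, $\E\xi\le g(p)-\ell_{t,y}(p)+1<1$. Also
\[
g(p')\ge\ell_{t+1,Y_{t+1}}(p')=g(p)-\xi+\ip{h}{Z_{t+1}}.
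\]
With $\theta=g(p')-g(p)-\ip{h}{\bar z}$, this reads $\ip{h}{Z_{t+1}-\bar z}\le\theta+\xi$. The left side has mean zero, so its positive part has mean at least $\delta\|h\|/2$. Hence
\[
\max\{\theta,0\}\ge\delta\|h\|/2-1>\delta\|h\|/4.
\]
The same argument applies with $p$ and $p'$ exchanged, and we obtain
\[
g(p')-g(p)-\ip{h}{\bar z}>\delta\|h\|/4,\qquad g(p)-g(p')+\ip{h}{\bar z'}>\delta\|h\|/4.
\]
Their sum is $\ip{h}{\bar z'-\bar z}>\delta\|h\|/2$, which contradicts $\|\bar z'-\bar z\|\le\delta/2$.

Each $D_\Gamma$ thus lies in a ball of radius $4/\delta$. Comparing volumes gives $(\mu/2)\lambda^d\le K(4/\delta)^d$, which is the claim. \qed

\subsection{Proof of Lemma \ref{lem:width}}

Scale so that $B=1$. Let $\mu(\delta)$ be the expected number of visited nodes of width at least $\delta$. Lemma~\ref{lem:krylov} with singleton clusters gives $\mu(\delta)\le24(K/\delta^d)^{1/(d+1)}$. We also have
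\[
\sum_{t<n}\E\|Z_{t+1}-\bar Z_t\|^2=\E\|Z_n\|^2-\|Z_0\|^2+\sum_{t<n}\E\big(\|Z_t\|^2-\|\bar Z_t\|^2\big)\le3,
\]
so $\mu(\delta)\le3/\delta^2$. Splitting the integral at $\delta_0=K^{-1/(d+2)}$,
\[
\E\sum_{t<n}\wid(t,Y_t)=\int_0^\infty\mu(\delta)\,d\delta\le24(d+1)(K\delta_0)^{1/(d+1)}+\frac3{\delta_0}=(24d+27)K^{1/(d+2)}.
\]
This is at most $51dK^{1/(d+2)}$. \qed

\section{Lower Bounds for Small Controllers}
\label{app:lower}

\subsection{Proof of Proposition \ref{prop:rank}}

Let the $m$th coordinate of $\alpha_t\in[0,1]^M$ be the expected payoff in context $m$ when the controller continues from memory $Y_t$ after $t$ signals. Then $\alpha_t$ is a function of $Y_t$, $\alpha_n=U$, and $\ip{\one}{\alpha_0}=MV^\pi$. We study this process under unbiased signals. Put
\[
\bar\alpha_t=\E[\alpha_{t+1}|Y_t],\qquad\Lambda_t=\E\big[(\alpha_{t+1}-\bar\alpha_t)X_{t+1}^\top\,\big|\,Y_t\big],\qquad D=\E\sum_{t<n}\|\alpha_t-\bar\alpha_t\|_1.
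\]
Telescoping gives
\begin{equation}
\label{eq:value}
MV^\pi\le\E\ip{\one}{U}+D,
\end{equation}
so it remains to bound $D$.

\paragraph{From drift to singular values.} We have
\[
\alpha_t(m)=\E[(1+\beta X_{t+1,m})\alpha_{t+1}(m)\,|\,Y_t]=\bar\alpha_t(m)+\beta(\Lambda_t)_{mm}.
\]
The $l_1$ norm of the diagonal of a matrix is at most the sum of its singular values. Therefore
\begin{equation}
\label{eq:nuclear}
D\le\beta\,\E\sum_{t<n}\sum_{i=1}^M\sigma_i(\Lambda_t).
\end{equation}
Let $F=\E\|U-u_0\one\|^2\le M$. Since $\|\alpha_t-u_0\one\|^2-\|\bar\alpha_t-u_0\one\|^2\le2\|\alpha_t-\bar\alpha_t\|_1$, telescoping the squared norms gives $\sum_t\E\|\alpha_{t+1}-\bar\alpha_t\|^2\le F+2D$. The coordinates of $X_{t+1}$ are orthonormal, so the inequalities of Bessel and Cauchy--Schwarz give
\begin{equation}
\label{eq:frob}
\beta\,\E\sum_{t<n}\|\Lambda_t\|_F\le\sqrt{\tau(F+2D)}.
\end{equation}
From \eqref{eq:nuclear} and \eqref{eq:frob} we get $D\le\sqrt{M\tau(M+2D)}\le M\tau+(M+2D)/4$, and so the crude bound $D\le2M(1+\tau)$. In particular, the process $\alpha$ is $2M(1+\tau)$-bounded.

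\paragraph{The $k$th singular value.} Fix a $k\times M$ matrix $G$. The process $G\alpha_t$ is $2M(1+\tau)\|G\|$-bounded and has at most $nN$ nodes. Since $\|X_{t+1}\|=\sqrt M$, every unit vector $v\in\R^k$ satisfies
\[
\sigma_k(G\Lambda_t)\le\|v^\top G\Lambda_t\|\le\sqrt M\ \E\big[\,|\ip{v}{G(\alpha_{t+1}-\bar\alpha_t)}|\ \big|\ Y_t\big].
\]
Lemma~\ref{lem:width} with $d=k$ gives
\begin{equation}
\label{eq:projected}
\E\sum_{t<n}\sigma_k(G\Lambda_t)\le102\,kM^{3/2}(1+\tau)\,\|G\|\,(nN)^{1/(k+2)}.
\end{equation}
Now let $G$ have independent standard Gaussian entries, so that $\E\|G\|\le\sqrt{kM}\le M$. For a fixed matrix $\Lambda$, let $Q$ hold its top $k$ left singular vectors. Then $\sigma_k(G\Lambda)\ge\sigma_k(GQ)\sigma_k(\Lambda)$, and $GQ$ is a standard Gaussian $k\times k$ matrix.

The least singular value of $GQ$ is at least $k^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance is distributed as the absolute value of a standard Gaussian. By a union bound, all of them exceed $1/(2k)$ with probability at least $1/2$. Hence $\E\sigma_k(GQ)\ge1/(4k^{3/2})$. Averaging \eqref{eq:projected} over $G$ yields
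\[
\beta M\,\E\sum_{t<n}\sigma_k(\Lambda_t)\le408\,M^6(1+\tau)\sqrt{\tau/n}\ (nN)^{1/(k+2)}\le\mathcal E/2.
\]

\paragraph{Conclusion.} Put $\kappa=(k-1)\tau$. Insert $\sum_i\sigma_i(\Lambda_t)\le\sqrt{k-1}\,\|\Lambda_t\|_F+M\sigma_k(\Lambda_t)$ into \eqref{eq:nuclear} and use \eqref{eq:frob}:
\[
D\le\sqrt{\kappa(F+2D)}+\mathcal E/2.
\]
If $x=D-\mathcal E/2$ is positive, then $x^2\le2\kappa x+\kappa F+\kappa\mathcal E$, and so $x\le2\kappa+\sqrt{\kappa F}+\sqrt{\kappa\mathcal E}$. Using $\sqrt{\kappa\mathcal E}\le\kappa+\mathcal E/4$, we obtain $D\le\sqrt{\kappa F}+3\kappa+\mathcal E$ in every case. Together with \eqref{eq:value}, this proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Set $k=1$ in part (i) and $\epsilon=1$ in part (ii). Both hypotheses then read $N\le(\theta H)^{k/2}$ with $\theta=(\epsilon/M)^{C_0}$. We use the signals of Proposition~\ref{prop:rank} with $\beta=\sqrt{\tau/n}$, for values $\tau\le64M/\epsilon$ chosen below.

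Since $N\ge1$, we have $n\ge H/3\ge1/(3\theta)$, so $\beta<1$ when $C_0$ is large. Since $k/(2k+4)\ge1/6$,
\[
\mathcal E\le816\,M^6(1+\tau)^{3/2}(3\theta)^{1/6}.
\]
As $M/\epsilon\ge2$, a large enough $C_0$ makes $\mathcal E$ smaller than any prescribed constant multiple of $(\epsilon/M)^4$.

\paragraph{Part (i) and the first bound in (ii).} An action is a set of $k$ contexts, and it pays one if it contains the true context. Take $\tau=8\log(8M/(k\epsilon))$.

Consider the policy that lists the $k$ largest coordinates of $\sum_tX_t$. It fails only if the true coordinate is below $\beta n/2$, or at least $k$ others reach $\beta n/2$. By the inequalities of Hoeffding and Markov, this has probability at most $(1+M/k)e^{-\tau/8}\le\epsilon/4$. Thus $V^*\ge1-\epsilon/4$.

For a controller, $\ip{\one}{U}=\|U\|^2=k$. Proposition~\ref{prop:rank} with $u_0=0$ gives
\[
MV^\pi\le k+\sqrt{k(k-1)\tau}+3(k-1)\tau+\epsilon/4.
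\]
For $k=1$, we get $MV^\pi/V^*\le(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$, which is (i). For $\epsilon=1$, we have $16\le\tau\le24\log(2M/k)$. Then $MV^\pi\le4k\tau$ and $V^*\ge3/4$, which gives the first bound in (ii).

\paragraph{The second bound in (ii).} We may assume $k<M$, so that $\zeta=1-k/M\ge1/M$. Let $\lambda\in(0,1]$ be chosen later, and take $\tau=4\lambda^4$. An action is a vector $f$ in a finite subset of $[-\frac18,\frac18]^M$, and its payoff vector is
\[
u(f)=\tfrac12\one+\Pi f-\frac\lambda M\|\Pi f\|^2\,\one\ \in[0,1]^M.
\]
For a controller, put $\Phi=\E\|\Pi f\|^2$ under unbiased signals. Then $\E\ip{\one}{U}=M/2-\lambda\Phi$ and $\E\|U-\frac12\one\|^2\le(1+\lambda)\Phi$. We apply Proposition~\ref{prop:rank} with $u_0=\frac12$, and use $\sqrt{x\Phi}-\lambda\Phi\le x/(4\lambda)$:
\begin{equation}
\label{eq:limited}
MV^\pi\le M/2+(k-1)(\lambda^3+13\lambda^4)+\mathcal E.
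\end{equation}

For comparison, let $g=\lambda n^{-1/2}\sum_tX_t$, and let $f$ be $g$ with each coordinate clipped to $[-\frac18,\frac18]$. We take the possible values of this $f$ as the action set. In context $m$, the coordinates of $f$ are independent. They have variance at most $\lambda^2$, because clipping is $1$-Lipschitz. By symmetry, the mean of $f$ is $\bar fe_m$, where $e_m$ is the $m$th basis vector and $\bar f$ does not depend on $m$. Since $\E_mg_m=\lambda\sqrt\tau=2\lambda^3$,
\[
|\bar f-2\lambda^3|\le\E_m\big[|g_m|;\ |g_m|>\tfrac18\big]\le8^3\,\E_mg_m^4\le C\lambda^4.
\]
Moreover $\E_m(\Pi f)_m=(1-1/M)\bar f$ and $\E_m\|\Pi f\|^2\le(M-1)\lambda^2+\bar f^2$. Summing the payoffs over $m$,
\[
MV^*\ge M/2+(M-1)\bar f-(M-1)\lambda^3-\lambda\bar f^2\ge M/2+(M-1)\lambda^3-CM\lambda^4.
\]
Subtracting \eqref{eq:limited} gives $V^*-V^\pi\ge\zeta\lambda^3-C_1\lambda^4-\mathcal E/M$ for some $C_1\ge1$. Choose $\lambda=\zeta/(2C_1)$. As $\zeta\ge1/M$, we have $\mathcal E\le\zeta\lambda^3/4$ when $C_0$ is large. Then $V^*-V^\pi\ge\zeta\lambda^3/4=c_0\zeta^4$, with $c_0=1/(32C_1^3)$. \qed

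\section{Construction of the Controller}
\label{app:upper}

We start with a pruning lemma, proved by the method of \cite{dudley74,bronshteyn75}.

\begin{lemma}
\label{lem:prune}
Let $\eta\in(0,1]$ and $v\in\R_{\ge0}^M$, and let $\widetilde\Gamma$ be a finite nonempty subset of $\prod_m[0,v_m]$. There is a subset $\Gamma$ of size at most $(3\sqrt M/\eta)^{M-1}$ such that, for all $x\in\R_{\ge0}^M$,
\[
\max_{\alpha\in\Gamma}\ip{x}{\alpha}\ge\max_{\alpha\in\widetilde\Gamma}\ip{x}{\alpha}-\eta^2\ip{x}{v}.
\]
\end{lemma}

\begin{proof}
Replace $\alpha_m$ by $\alpha_m/v_m$, with $0/0=0$, and $x_m$ by $x_mv_m$. By homogeneity, it is enough to treat $v=\one$ and probability vectors $x$. Choose a maximizer $\alpha(x)\in\widetilde\Gamma$ for each $x$, and let $\Psi(x)=\Pi(x+\alpha(x))$. These points lie in a ball of radius $2\sqrt M$ in dimension $M-1$. A maximal $2\eta$-separated subset of them has at most $(1+2\sqrt M/\eta)^{M-1}$ elements. Keep one corresponding vector $\alpha(x')$ for each.

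Given $x$, take a kept $x'$ with $\|\Psi(x)-\Psi(x')\|\le2\eta$, and write $\Delta=\alpha(x)-\alpha(x')$. Since $\ip{x'}{\Delta}\le0$ and $x-x'\perp\one$,
\[
\ip{x}{\Delta}\le\ip{x-x'}{\Pi\Delta}\le\tfrac14\|\Psi(x)-\Psi(x')\|^2\le\eta^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The $k$ contexts that contribute most to the value of an optimal policy contribute at least $(k/M)V^*$. Rewards are nonnegative, so we may discard the other contexts. It is therefore enough to treat $k=M$. Put $\eta=3\sqrt M\,N^{-1/(M-1)}$. If $\eta>1$, the claim is trivial.

Let $\bar R(s,a)$ and $\PP(o|s,a)$ be the vectors of mean rewards and observation probabilities in the $M$ contexts. For $x\in\R_{\ge0}^M$, the optimal $x$-weighted value from state $s$ at time $t$ satisfies $V_{H+1,s}=0$ and
\[
V_{t,s}(x)=\max_a\Big\{\ip{x}{\bar R(s,a)}+\sum_{o=(s',r)}V_{t+1,s'}\big(x\circ\PP(o|s,a)\big)\Big\}.
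\]
Also $V^*=\sum_sV_{1,s}(x_s)$, where $x_s(m)=w_m\nu_m(s)$. Let $v_{t,s}(m)$ be the optimal value of the $m$th MDP alone from $(t,s)$.

Set $\Gamma_{H+1,s}=\{0\}$. Going backward in time, let $\widetilde\Gamma_{t,s}$ consist of all vectors
\begin{equation}
\label{eq:backup}
\alpha=\bar R(s,a)+\sum_{o=(s',r)}\PP(o|s,a)\circ\alpha_o,\qquad a\in\mathcal A,\quad\alpha_o\in\Gamma_{t+1,s'}.
\end{equation}
These lie between $0$ and $v_{t,s}$. Lemma~\ref{lem:prune} gives a subset $\Gamma_{t,s}$ of size at most $N$. Because $\sum_o\PP_m(o|s,a)v_{t+1,s'}(m)\le v_{t,s}(m)$, backward induction shows that
\[
\max_{\alpha\in\Gamma_{t,s}}\ip{x}{\alpha}\ge V_{t,s}(x)-(H+1-t)\,\eta^2\ip{x}{v_{t,s}}\qquad\text{for all }x\in\R_{\ge0}^M.
\]

The controller stores the index of a vector $\alpha\in\Gamma_{t,s_t}$. It plays the action in a fixed representation \eqref{eq:backup} of $\alpha$, and after observing $o$ it stores the index of $\alpha_o$. Its value-to-go in context $m$ is exactly $\alpha(m)$. It starts from the vector in $\Gamma_{1,s_1}$ that maximizes $\ip{x_{s_1}}{\alpha}$. Hence
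\[
V^\pi\ge V^*-H\eta^2\sum_mw_m\max_{\pi'}V_m^{\pi'}\ge(1-MH\eta^2)V^*,
\]
since each term of the sum is at most $V^*$. Finally, $MH\eta^2=9M^2HN^{-2/(M-1)}$. \qed

\subsection{Proof of Corollary \ref{cor:thresholds}}

All upper bounds follow from Theorem~\ref{thm:upper} with $k=\lfloor\gamma M\rfloor+1$. Theorem~\ref{thm:lower}(i) with $\epsilon<\gamma M-1$ gives $N_\gamma=\Omega(H^{1/2})$ for every $\gamma>1/M$, which proves (a). Theorem~\ref{thm:lower}(ii) with $k=M-1$ proves (b).

For (c), let $x=c_1\gamma M/\log(2/\gamma)$ with $c_1$ small. If $x<1$, the bound $\Omega(H^{1/2})$ suffices. Otherwise $k=\lfloor x\rfloor\ge x/2$ satisfies $128\frac kM\log\frac{2M}k<\gamma$, and Theorem~\ref{thm:lower}(ii) gives $N_\gamma=\Omega(H^{x/4})$. \qed

\section{Proof of Theorem \ref{thm:near}}
\label{app:near}

The upper bound follows from Theorem~\ref{thm:upper} with $k=M$. For the lower bound, put $d=M-1$ and
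\[
\beta=\frac1{8\sqrt{dn}},\qquad\delta=\frac{\beta}{320\sqrt d},\qquad\eta=\min\Big\{\delta,\ \frac{N^{-1/d}}{2C_2d^3}\Big\},
\]
where $C_2$ is the constant in \eqref{eq:final} below. Let $q\ge\beta/(80\eta)$ be an even integer.

\subsection{The Instance}

Number the contexts $0,1,\dots,d$. A signal has $d$ coordinates, each of which is the midpoint of one of $q$ equal subintervals of $[-1,1]$. In context $0$ the signal is uniform. In context $j\ge1$ it has density $1+\beta x_j$ with respect to the uniform law. An action is a forecast $f\in\{0,\frac1q,\dots,1\}^d$, with payoffs
\[
u_0(f)=1-\|f\|^2/d,\qquad u_j(f)=1-(1-f_j)^2/d.
\]
From now on, all probabilities and expectations refer to context $0$. Let
\[
L_{t,j}=\prod_{i\le t}(1+\beta X_{i,j}),\qquad f_j^*=\frac{L_{n,j}}{1+L_{n,j}}.
\]
Completing the square, a policy with forecast $f$ has value
\[
1-\frac1{Md}\sum_{j=1}^d\E\big[f_j^2+L_{n,j}(1-f_j)^2\big]=V^\circ-\frac1{Md}\sum_{j=1}^d\E\big[(1+L_{n,j})(f_j-f_j^*)^2\big],
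\]
where $V^\circ$ does not depend on the policy. Rounding $f^*$ shows that $V^*\ge V^\circ-q^{-2}$. Therefore
\begin{equation}
\label{eq:loss}
V^*-V^\pi\ge\frac{\E\|f-f^*\|^2}{Md}-q^{-2}.
\end{equation}

\subsection{Increments of the Optimal Forecast}

Let $Z_t^*=\E[f^*|X_1,\dots,X_t]$ and $\Delta_t^*=Z_{t+1}^*-Z_t^*$. Call a history $X_1,\dots,X_t$ \emph{typical} if $L_{t,j}\in[\frac12,\frac32]$ for all $j$.

\begin{lemma}
\label{lem:increments}
For each $t<n$, the history is typical with probability at least $7/8$. Conditionally on a typical history:
\begin{enumerate}
\item[(a)] $\|\Delta_t^*\|\le4\beta\sqrt d$;
\item[(b)] $\E|\ip{v}{\Delta_t^*}|\ge2\delta$ for every unit vector $v$;
\item[(c)] $\PP(\|\Delta_t^*-z\|\le\eta)\le(160\eta/\beta)^d$ for every $z\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
A product of at most $n$ distinct factors $1+\beta X_{i,j}$ has mean one and variance at most $(1+\beta^2)^n-1\le1/(32d)$. By Chebyshev's inequality, it lies in $[\frac12,\frac32]$ with probability at least $1-1/(8d)$. A union bound gives the first claim.

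We have $Z_{t+1,j}^*=\varphi\big(L_{t,j}(1+\beta X_{t+1,j})\big)$, where $\varphi(z)=\E[zW/(1+zW)]$ and $W=L_{n,j}/L_{t+1,j}$. For $z\in[0,2]$,
\[
1\ge\varphi'(z)=\E\frac{W}{(1+zW)^2}\ge\frac78\cdot\frac{1/2}{16}>\frac1{40}.
\]
Given a typical history, it follows that $\Delta_{t,j}^*=\psi_j(X_{t+1,j})$ for a function $\psi_j$ whose derivative on $[-1,1]$ lies in $[\beta/80,2\beta]$. These coordinates are independent and have mean zero. Each has range at most $4\beta$, which gives (a).

For (b), choose $j$ with $|v_j|\ge d^{-1/2}$, and let $X$ denote one coordinate of a signal. It is symmetric and has $\E|X|=1/2$. By Jensen's inequality,
\[
\E|\ip{v}{\Delta_t^*}|\ge|v_j|\,\E|\psi_j(X)|\ge\frac{\E|\psi_j(X)-\psi_j(-X)|}{2\sqrt d}\ge\frac{\beta}{160\sqrt d}=2\delta.
\]
The event in (c) confines each coordinate of the signal to an interval of length $\ell=160\eta/\beta\ge2/q$. Such an interval has probability at most $\ell/2+1/q\le\ell$.
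\end{proof}

\subsection{Counting the Memory States}

Let $f$ be the forecast of an $N$-state controller. We claim that
\begin{equation}
\label{eq:claim}
\E\|f-f^*\|^2>n\eta^2/8.
\end{equation}
Suppose not. The martingale $Z_t=\E[f|X_1,\dots,X_t]$ is a function of $Y_t$, and it is $\sqrt d$-bounded. Put $\Delta_t=Z_{t+1}-Z_t$. Orthogonality of martingale increments gives $\sum_t\E\|\Delta_t-\Delta_t^*\|^2\le n\eta^2/8$.

Call a history of length $t<n$ \emph{good} if it is typical and
\[
\E\big[\|\Delta_t-\Delta_t^*\|^2\,\big|\,X_1,\dots,X_t\big]\le\eta^2/2.
\]
By Markov's inequality, the expected number of times at which the history is good is at least $7n/8-n/4\ge n/2$. Mark the node $(t,y)$ if some good history leads to it. The expected number of marked nodes visited is then $\mu\ge n/2$.

Consider a marked node, and condition on a good history leading to it. The conditional law of $\Delta_t$ depends only on the node. By Lemma~\ref{lem:increments}(b), the node has width at least $2\delta-\eta\ge\delta$.

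Next, $\|\Delta_t-\Delta_t^*\|\le\eta$ with conditional probability at least $1/2$. On this event, part (a) shows that $Z_{t+1}$ is within $\varrho=5\beta\sqrt d$ of the center $Z_t$. By part (c), a single value of $Z_{t+1}$ accounts for at most $(160\eta/\beta)^d$ of this probability. So the ball of radius $\varrho$ about the center contains at least
\[
J=\tfrac12\big(\beta/(160\eta)\big)^d
\]
of the at most $N$ possible values of $Z_{t+1}$.

At each time, take a maximal set of marked centers whose pairwise distances exceed $2\varrho$. Their balls of radius $\varrho$ are disjoint, so there are at most $N/J$ of them. The concentric balls of radius $2\varrho$ cover all marked centers at that time. Each of these is covered by $(1+16\varrho/\delta)^d\le(Cd)^d$ balls of radius $\delta/4$. The marked nodes can thus be partitioned into
\[
K\le2nN\,(Cd\,\eta/\beta)^d
\]
clusters as in Lemma~\ref{lem:krylov}. That lemma gives
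\[
(n/2)^{d+1}\le2K\big(24\sqrt d/\delta\big)^d\le4nN\big(Cd^2\eta/\beta^2\big)^d.
\]
Since $\beta^{-2}=64dn$, the powers of $n$ cancel, and we are left with
\begin{equation}
\label{eq:final}
1\le N\,(C_2d^3\eta)^d
\end{equation}
for an absolute constant $C_2$. The derivation of \eqref{eq:final} used only $\eta\le\delta$, so $C_2$ does not depend on the choice of $\eta$. Our choice makes the right side at most $2^{-d}$. This contradiction proves \eqref{eq:claim}.

Combining \eqref{eq:claim} with \eqref{eq:loss} and letting $q\to\infty$ gives $1-\rho(M,H,N)\ge n\eta^2/(8Md)$. Finally, $n\delta^2=c/d^2$ and $n\ge H/3$, so
\[
1-\rho(M,H,N)\ge cM^{-8}\min\big\{1,HN^{-2/(M-1)}\big\},
\]
as claimed. \qed

\end{appendices}
\end{document}
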